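# GENERIC STABILITY OF EFFICIENT SOLUTION SETS WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

We study optimization problems with a bounded continuous compact-valued objective and a set-valued inequality constraint on an arbitrary complete separable metric space. The objective takes values in a Banach space ordered by a closed pointed convex cone $C\ne\{0\}$. We first suppose that $C$ has interior points, or has infinite defect, as the positive cones of $\ell^p$ and $L^p[0,1]$ do for $p<\infty$. Then, outside a $\sigma$-porous set of problems, feasibility implies solvability, and the approximate solution sets of perturbed problems converge to the whole efficient solution set in the Hausdorff distance. We then treat all cones, for single-valued unconstrained problems on a noncompact closed convex subset $X$ of a separable Banach space. Either most problems are stable or none is, and we determine which. For objectives in $\mathbb R^m$, the second case occurs exactly when $\dim X+\dim C<m$.

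**Key words:** Set-Valued Optimization, Efficient Solution, Generic Stability, Porous Set, Quasi-Kernel.

**AMS (MOS) subject classification:** 90C29, 90C31, 49K40, 54E52.

## 1 Introduction and Preliminaries

The purpose of this paper is to decide whether most vector optimization problems have a stable solution set when nothing is assumed compact except the individual values of the data. For bounded data on a complete separable metric space, we prove that they do whenever the ordering cone has interior points, even if the constraint is perturbed too. The same holds for cones of infinite defect (Theorem 3.1). For the remaining cones, we settle the question for single-valued unconstrained problems on noncompact closed convex subsets of separable Banach spaces. There it can happen that no problem is stable (Theorem 4.1).

Luo [9] proved generic stability for set-valued objectives on a compact metric space, with a fixed constraint and a cone with interior points. Related results on compact spaces are in [3, 11, 12]. The usual proof applies Fort's theorem [6] to an upper semicontinuous solution mapping with nonempty compact values. Without compactness, the solution mapping need have none of these properties.

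For scalar problems, compactness can be replaced by perturbation with bump functions [4, 8], a device that we also use. The vector results in [5, 10] concern one well-behaved efficient point, and [13] contains generic existence results for finitely many criteria. To control the entire solution set with infinitely many criteria, we must decide with one uniform margin which points are dominated. Our tool for this is Theorem 2.1. It extends a theorem of Chvátal and Lovász on finite digraphs to bounded separable sets in ordered Banach spaces, at the price of a small displacement of the points.

Let $(X,d)$ be a complete separable metric space, and let $Y,Z$ be real Banach spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex cones with $C\cap(-C)=\{0\}\ne C$ and $\operatorname{int}D\neq\emptyset$. We write $y'\le y$ if $y-y'\in C$. As in [9], we consider

$$\text{(MP)}\qquad \min{}_C\,F(x)\quad\text{s.t.}\quad(-G(x))\cap D\ne\emptyset .$$

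Let $M$ be the set of pairs $P=(F,G)$, where $F:X\to2^Y$ is continuous, $G:X\to 2^Z$ is upper semicontinuous, and both have nonempty compact values and bounded range. The feasible set $V=V(P)$ is closed. With $H$ the Hausdorff distance, $M$ is complete under

$$\rho(P,P')=\sup_{x\in X}\max\{H(F(x),F'(x)),\,H(G(x),G'(x))\}.$$

We denote by $M_G$ the subspace in which $G$ is fixed. We denote by $M_1$ the space of bounded continuous maps $f:X\to Y$ with the uniform metric, regarded as problems with $V=X$. We put $H(\emptyset,\emptyset)=0$ and $H(\emptyset,A)=\infty$ for $A\neq\emptyset$.

**Definition 1.1:** If $\operatorname{span}C$ is closed and of finite codimension, and $C$ has interior points relative to it, the *defect* $k$ of $C$ is this codimension. Otherwise $k=\infty$.

Thus $k=0$ means $\operatorname{int}C\neq\emptyset$. The positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, have $k=\infty$.

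Let $C^*$ be the cone of continuous linear functionals that are nonnegative on $C$. Put $\Omega=\{\mu\in C^*:\|\mu\|\le1\}$ and

$$\Delta(y)=\operatorname{dist}(y,C)=\max_{\mu\in\Omega}(-\mu(y)).$$

The function $\Delta$ is sublinear and 1-Lipschitz, and $\Delta(w-v)\ge\Delta(w-w')$ if $w'\le v$. Fix $e\in C\setminus\{0\}$. If $k<\infty$, we choose $e$ so that $e+y\in C$ for all $y\in\operatorname{span}C$ with $\|y\|\le1$. In that case

$$y+\Delta(y)e\in C\quad(y\in\operatorname{span}C),\qquad\text{and hence}\qquad\Delta(-e)\ge1.\tag{1.1}$$

**Definition 1.2:** Let $\eta>0$. A point $x\in V$ is

(1) *efficient* if, for some $y\in F(x)$, no $y'\in F(V)\setminus\{y\}$ satisfies $y'\le y$;

(2) *strictly efficient* if, for some $y\in F(x)$, no $y'\in F(V\setminus\{x\})$ satisfies $y'\le y$;

(3) *$\eta$-efficient* if, for some $y\in F(x)$, no $y'\in F(V)$ satisfies $y'\le y-\eta e$;

(4) *weakly efficient* (for $k=0$) if $(y-F(V))\cap\operatorname{int}C=\emptyset$ for some $y\in F(x)$.

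The corresponding sets are $E(P)$, $E^s(P)$, $E_\eta(P)$ and $S(P)$. Nonempty compact sets have minimal elements, so $E^s\subset E\subset E_\eta$. The sets $E_\eta$ increase with $\eta$, and $E\subset S\subset E_\eta$ if $k=0$.

**Definition 1.3:** $P$ is *stable* if $H(E_\eta(P'),E(P))\to0$ as $P'\to P$ and $\eta\downarrow0$. Here $P'$ ranges over whichever of $M$, $M_G$, $M_1$ is under consideration.

Approximate solutions are needed in this definition. On the unit ball of an infinite-dimensional Banach space, for instance, every bounded continuous real function has arbitrarily small perturbations with no minimizer.

**Definition 1.4:** A subset of a metric space is *porous* if there are $\alpha,t_0>0$ such that every ball of radius $t\le t_0$ contains a ball of radius $\alpha t$ missing the subset. A countable union of porous sets is *$\sigma$-porous*; such a set is of first category.

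**Lemma 1.1:** *For $y\in F(V)$ and $\eta>0$, there are $x'\in E_\eta(P)$ and $y'\in F(x')$ with $y'\le y$.*

**Proof:** Otherwise, induction gives $y-l\eta e\in F(V)+C$ for every integer $l\ge1$. Divide by $l$ and let $l\to\infty$. Since $F(V)$ is bounded, $-e\in C$, a contradiction. □

**Lemma 1.2:** ([2]) *Every finite digraph without loops has a set of pairwise nonadjacent vertices that can be reached from each vertex by a directed path of length at most two.*

**Lemma 1.3:** ([7, Chapter VI]) *Let $A$ be a closed subset of a separable metric space of dimension at most $m$. Every continuous map from $A$ to the $m$-sphere extends continuously to the whole space.*

## 2 Almost Dominating Antichains

**Lemma 2.1:** *Suppose that $\Omega$ is not norm compact. Then there are $\lambda\in\Omega$ and $K\ge1$ with the following property. For all finite sets $Q\subset Y$ and $\Phi\subset Y^*$ and all $\tau>0$, there are $\mu\in\Omega$ and $u\in Y$ such that*

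$$\|u\|\le K,\quad\mu(u)=1,\quad\varphi(u)=0\ \ (\varphi\in\Phi\cup\{\lambda\}),\quad|\mu(q)-\lambda(q)|\le\tau\ \ (q\in Q).$$

*If $k=\infty$, then $\Omega$ is not norm compact and one can take $\lambda=0$.*

**Proof:** We first find $\lambda\in\Omega$ and $c\in(0,1]$ such that every weak\* neighborhood of $\lambda$ contains some $\mu\in\Omega$ with $\|\mu-\lambda\|\ge c$. If $\Omega$ is not norm compact, it contains a $2c$-separated sequence for some such $c$, and any weak\* cluster point will do.

If $k=\infty$, we claim that $\lambda=0$ and $c=1$ will do. This is known (see [1]), but we give the argument. If it fails, there is a finite set $Q_0$ with $\|\mu\|\le\max_{q\in Q_0}|\mu(q)|$ on $C^*$. By separation, the unit ball $B_Y$ lies in the closed convex set $C+R$, where $R=\operatorname{conv}(\pm Q_0)$.

Let $Y_0=C-C$, and write a basis of $Y_0\cap\operatorname{span}Q_0$ as differences of elements of $C$. A large multiple $e_0$ of the sum of these elements satisfies $e_0+(R\cap Y_0)\subset C$. Hence $e_0+(B_Y\cap Y_0)\subset C$. Since $C$ is closed, the same holds for the closure of $Y_0$. Thus $Y_0$ is closed, $C$ has interior points in it, and $Y=Y_0+\operatorname{span}Q_0$. This contradicts $k=\infty$.

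Now let $N$ be the common kernel of $\Phi\cup\{\lambda\}$. Since $Y/N$ is finite-dimensional, there is a finite set $Q_1\subset B_Y$ with

$$B_Y\subset Q_1+(N\cap3B_Y)+\tfrac c8B_Y.$$

Choose $\mu\in\Omega$ with $\|\mu-\lambda\|\ge c$ and $|\mu-\lambda|\le\min\{\tau,c/4\}$ on $Q\cup Q_1$. Then $c\le c/4+3\|\mu|_N\|+c/4$. So some $u\in N$ has $\mu(u)=1$ and $\|u\|\le K:=7/c$. □

**Lemma 2.2:** *Let $\lambda,K$ be as in Lemma 2.1. For every finite or infinite sequence $(y_i)$ in $Y$ and every $\varepsilon>0$, there are points $z_i$ with $\|z_i-y_i\|\le8K\varepsilon$ such that*

$$\Delta(z_i-z_j)\ge\varepsilon\quad\text{whenever }i\ne j\text{ and }\lambda(y_i)\le\lambda(y_j)+\varepsilon .$$

**Proof:** Suppose that $z_i$ is defined for $i<j$. Apply Lemma 2.1 twice, to obtain $(\mu^+,u^+)$ and then $(\mu^-,u^-)$. We require that $\mu^\pm$ differ from $\lambda$ by at most $\varepsilon$ on each $y_j-z_i$, $i<j$, and that $\mu^+(u^-)=0$ and $|\mu^-(u^+)|\le1/4$. Put

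$$z_j=y_j+4\varepsilon(u^+-u^-).$$

Then $\lambda(z_j)=\lambda(y_j)$. If $i<j$ and $|\lambda(y_i-y_j)|\le\varepsilon$, we have

$$\mu^+(z_j-z_i)\ge-2\varepsilon+4\varepsilon,\qquad\mu^-(z_j-z_i)\le2\varepsilon+\varepsilon-4\varepsilon .$$

So both $\Delta(z_i-z_j)$ and $\Delta(z_j-z_i)$ are at least $\varepsilon$. Finally, for any $i,j$ with $\lambda(y_i)<\lambda(y_j)-\varepsilon$, the functional $\lambda$ itself gives $\Delta(z_i-z_j)\ge\varepsilon$. □

**Theorem 2.1:** *There is $L\ge1$, depending only on $(Y,C)$, with the following property. For every nonempty bounded separable set $A\subset Y$ and every $\varepsilon>0$, there are at most countably many points $y_i\in A$ and $z_i\in Y$ such that*

(1) *$\|z_i-y_i\|\le L\varepsilon$;*

(2) *$\|y_i-y_j\|\ge\varepsilon$ and $\Delta(z_i-z_j)\ge\varepsilon$ for all $i\ne j$;*

(3) *every $a\in A$ satisfies $\Delta(a-z_i)\le L\varepsilon$ for some $i$.*

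*If $\Omega$ is norm compact, finitely many points suffice.*

**Proof:** Suppose that $\Omega$ is norm compact. By the Arzelà–Ascoli theorem, $A$ contains a finite $\varepsilon$-net for the seminorm $\max_{\mu\in\Omega}|\mu(\cdot)|$. For distinct points $a,b$ of the net, draw an arc from $a$ to $b$ if $\Delta(a-b)\le\varepsilon$. Let $y_i=z_i$ be the vertices given by Lemma 1.2. The assertions hold with $L=3$.

Suppose that $\Omega$ is not norm compact. The function $\lfloor\lambda(a)/\varepsilon\rfloor$ takes finitely many values on $A$, so we can well-order $A$ to make it nondecreasing. Going through $A$ in this order, keep $a$ exactly when

$$\Delta(a-b)>(16K+1)\varepsilon\quad\text{for every previously kept }b .$$

The kept points are $\varepsilon$-separated, hence at most countable. Enumerate them as $(y_i)$ in any way, and take $(z_i)$ from Lemma 2.2. Then (1) and (3) hold with $L=24K+1$.

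For (2), only the case $\lambda(y_i)>\lambda(y_j)+\varepsilon$ remains. In this case $y_j$ precedes $y_i$ in the well-ordering, so $\Delta(z_i-z_j)\ge\Delta(y_i-y_j)-16K\varepsilon>\varepsilon$. □

**Example 2.1:** One cannot require $z_i=y_i$. In $\ell^\infty$ with its usual order, let $A$ consist of the vectors $a_j$ whose first $j$ coordinates are $-1$ and whose other coordinates are $0$. Since $A$ is a chain, (2) would allow only one point $a_j$. But $\Delta(a_{j+1}-a_j)=1$, so (3) would fail for small $\varepsilon$.

## 3 Stability of Most Problems

We first give a criterion for stability that is valid for every cone and in each of the spaces $M$, $M_G$, $M_1$.

**Definition 3.1:** An open ball of problems, of radius $\delta\le r$, is an *$r$-cell* if there is a possibly empty family $(x_i,w_i)$ in $X\times Y$ such that every problem $P'$ in the ball, with objective $F'$ and feasible set $V'$, satisfies:

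(a) $x_i\in V'$ and $\operatorname{dist}(w_i,F'(x_i))<\delta$ for all $i$;

(b) $\Delta(w_i-y)\ge2\delta$ whenever $x\in V'$, $y\in F'(x)$ and $d(x,x_i)>r$;

(c) every point of $E_\delta(P')$ is within distance $r$ of some $x_i$;

(d) every $y\in F'(V')$ satisfies $\Delta(y-w_i)\le r$ for some $i$.

**Lemma 3.1:** *Suppose that $P$ belongs to $r$-cells for arbitrarily small $r$. Then $P$ is stable, and in each such cell every $x_i$ is within distance $r$ of a point of $E^s(P)$. If closed balls of $X$ are compact, then $E$, and $S$ when $k=0$, are continuous at $P$ in the Hausdorff distance.*

**Proof:** Fix an $r$-cell containing $P$. If its family is empty, all its problems are infeasible by (d), and there is nothing to prove. Otherwise, let $P'$ lie in the cell, and choose $y_i'\in F'(x_i)$ with $\|y_i'-w_i\|<\delta$. By (b), any feasible point having a value $y\le y_i'$ is within distance $r$ of $x_i$. Lemma 1.1 and (c) now give

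$$H(E_\eta(P'),\{x_i\}_i)\le r\qquad(0<\eta\le\delta).\tag{3.1}$$

Next we construct exact solutions of $P$. Start with any pair $(x^1,w^1)$ of this cell, and put $r_1=r$, $\delta_1=\delta$. Given a pair $(x^j,w^j)$ of an $r_j$-cell of radius $\delta_j$ containing $P$, choose $y^j\in F(x^j)$ with $\|y^j-w^j\|<\delta_j$. Take an $r_{j+1}$-cell containing $P$, with $r_{j+1}\le\delta_j/4$. By (d), it has a pair $(x^{j+1},w^{j+1})$ with $\Delta(y^j-w^{j+1})\le r_{j+1}$.

Then $\Delta(y^j-y^{j+1})\le2r_{j+1}$ and $r_{j+1}\le r_j/4$. Summing, we obtain

$$\Delta(w^j-y^l)\le\tfrac53\delta_j\qquad(l>j).$$

By (b), $d(x^l,x^j)\le r_j$. So $x^l$ converges to some $x\in V$ with $d(x,x^1)\le r$. Since $F$ is continuous and $F(x)$ is compact, $(y^l)$ has a cluster point $y\in F(x)$.

Suppose that $x'\in V$, $y'\in F(x')$ and $y'\le y$. Then $\Delta(w^j-y')\le\frac53\delta_j$, so $d(x',x^j)\le r_j$ for all $j$. Hence $x'=x$, and $x\in E^s(P)$. Together with (c), this gives $H(E(P),\{x_i\}_i)\le r$. By (3.1), $H(E_\eta(P'),E(P))\le2r$, so $P$ is stable.

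If closed balls are compact, the feasible values of $P'$ below $y_i'$ form a nonempty compact set. A minimal element of it gives a point of $E(P')$ within distance $r$ of $x_i$. Thus (3.1) also holds for $E(P')$ and $S(P')$, which proves the last assertion. □

**Lemma 3.2:** *Let $k=0$ or $k=\infty$. There is $L_1\ge1$ such that, whenever $0<\varepsilon\le r/L_1$, every problem is within distance $L_1\varepsilon$ of the center of an $r$-cell of radius $\delta=\varepsilon/3$. If $k=\infty$, the cell can be chosen so that* (c) *holds for all of $V'$.*

**Proof:** Let $P=(F,G)$. We construct the center $(F^*,G^*)$.

*Step 1: the constraint.* Let $W$ be the closed set of those $x$ for which $G(x)$ has a point within distance $\varepsilon$ of $-D$. If $W=\emptyset$, the ball of radius $\delta$ about $P$ is a cell with the empty family. Otherwise $A=F(W)$ is nonempty, bounded and separable. The set

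$$O=\{x:\operatorname{dist}(x,W)<r/2,\ \operatorname{dist}(y,A)<\varepsilon\text{ for all }y\in F(x)\}$$

is open and contains $W$. Choose a continuous $\beta:X\to[0,1]$ equal to $1$ on $W$ and to $0$ off $O$. Fix $e_D$ with $e_D+B_Z\subset D$, and put

$$G^*(x)=G(x)-3\varepsilon\beta(x)e_D.$$

For every constraint within distance $\delta$ of $G^*$, the feasible set satisfies $W\subset V'\subset O$. In $M_G$ and $M_1$, we leave the constraint unchanged and take $W=O=V$.

*Step 2: the objective when $k=0$.* Apply Theorem 2.1 to $A$. Choose $x_i\in W$ with $y_i\in F(x_i)$, and put $w_i=z_i-(L+5)\varepsilon e$. By (1.1), every $a$ with $\operatorname{dist}(a,A)<\varepsilon$ satisfies

$$w_j+4\varepsilon e\le a\tag{3.2}$$

for some $j$. Moreover, (3.2) holds for a given $j$ whenever $\|a-y_j\|\le\varepsilon$. Define

$$\theta_i(x,y)=\max\Big\{0,\ 1-\frac{d(x,x_i)}r-\frac{3\|y-y_i\|}\varepsilon\Big\},\qquad T(x,y)=y+\sum_i\theta_i(x,y)(w_i-y).$$

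The supports of the $\theta_i$ are uniformly separated. Hence $T$ is continuous, and $\|T(x,y)-y\|$ is at most a constant times $\varepsilon$. Put $F^*(x)=T(x,F(x))$. This map is continuous and compact-valued, and it is single-valued if $F$ is. Since $w_i\in F^*(x_i)$, (a) holds.

We claim that

$$\Delta(w_i-v)\ge\varepsilon\qquad\text{if }x\in O,\ d(x,x_i)>r,\ v\in F^*(x).\tag{3.3}$$

Write $v=T(x,a)$ with $a\in F(x)$. If $\theta_j(x,a)>0$, then $j\ne i$ and $w_j\le v$. If all $\theta_j(x,a)$ vanish, then $v=a$ satisfies (3.2) for some $j$. So $\Delta(w_i-v)$ is at least $\Delta(w_i-w_j)$ for some $j\ne i$, or at least $\Delta(-4\varepsilon e)$. This proves (3.3), which gives (b). Every point of $F^*(O)$ lies above some $w_j$, which gives (d).

For (c), let $x\in V'$ satisfy $d(x,x_i)>r$ for all $i$. Then $F^*(x)=F(x)$. Any $y\in F'(x)$ is within distance $\delta$ of a point $a$ satisfying (3.2) for some $j$. Take $y'\in F'(x_j)$ within distance $\delta$ of $w_j$. Then

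$$y-\delta e-y'\in(4\varepsilon-\delta)e+2\delta B_Y+C\subset C .$$

Hence $x\notin E_\delta(P')$.

*Step 3: the objective when $k=\infty$.* Let $Y_1$ be the closed linear span of $F(X)$, which is separable. Repeated use of Lemma 2.1 with $\lambda=0$ gives $\mu_l\in\Omega$ and $u_l\in KB_Y$, $l\ge1$, such that

$$\mu_l(u_l)=1,\qquad|\mu_l(u_m)|\le\tfrac1{36}\ \ (l\ne m),\qquad\mu_l\to0\text{ pointwise on }Y_1 .$$

Each point of $Y_1$ has a neighborhood on which $|\mu_l|\le\varepsilon$ for all large $l$. A partition of unity therefore gives a continuous $s:Y_1\to[1,\infty)$ such that $|\mu_l(y)|\le\varepsilon$ for $l\ge s(y)-1$. Let $\gamma:[1,\infty)\to Y$ be the piecewise affine path with $\gamma(l)=u_l$.

Give $X\times Y_1$ the metric $d'=d(x,x')/r+\|y-y'\|/\varepsilon$. Let $(x_i,y_i)$ be a maximal $\frac12$-separated family in the graph of $F$ over $W$. It is at most countable, so we can choose distinct integers $l_i\ge s(y_i)+2$. Define

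$$\theta_i=\max\{0,\,1-5d'(\cdot,(x_i,y_i))\},\qquad T(x,y)=y+16\varepsilon\gamma(s(y))-4\varepsilon\sum_i\theta_i(x,y)u_{l_i}.$$

Again the supports are uniformly separated, and $\|T(x,y)-y\|\le20K\varepsilon$. Put $F^*(x)=T(x,F(x))$ and $w_i=T(x_i,y_i)$. Then (a) holds. By maximality, every point of $O$ is within distance $r$ of some $x_i$, and every point of $F'(O)$ is within distance $(40K+2)\varepsilon$ of some $w_i$. This gives the stronger form of (c), and (d) if $L_1$ is large.

It remains to prove (3.3). Let $v=T(x,y)$ with $d(x,x_i)>r$, so that $\theta_i(x,y)=0$, and let $m=\lfloor s(y)\rfloor$. If $m\le l_i$, take $\mu=\mu_{l_i}$. Then

$$\mu(v)\ge\big(-1-\tfrac{20}{36}\big)\varepsilon,\qquad\mu(w_i)\le\big(1+\tfrac{16}{36}-4\big)\varepsilon .$$

If $m>l_i$, choose $l\in\{m,m+1\}$ so that $u_l$ has weight at least $\frac12$ in $\gamma(s(y))$, and take $\mu=\mu_l$. Then

$$\mu(v)\ge\big(-1+8-\tfrac{16}{36}-4\big)\varepsilon,\qquad\mu(w_i)\le\big(1+\tfrac{20}{36}\big)\varepsilon .$$

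In both cases $\Delta(w_i-v)\ge\mu(v-w_i)\ge\varepsilon$. □

We can now prove the main result.

**Theorem 3.1:** *Let $X$ be a complete separable metric space, and suppose that $\operatorname{int}C\ne\emptyset$ or $k=\infty$. In each of the spaces $M$, $M_G$ and $M_1$, every problem $P$ outside a $\sigma$-porous set has the following properties.*

(1) *$P$ is stable. In particular, $E(P)\ne\emptyset$ if $V\ne\emptyset$.*

(2) *$E^s(P)$ is dense in $S(P)$ if $\operatorname{int}C\ne\emptyset$, and dense in $V$ if $k=\infty$.*

(3) *If closed balls of $X$ are compact, then $E$, and $S$ when $\operatorname{int}C\neq\emptyset$, are continuous at $P$ in the Hausdorff distance.*

**Proof:** Let $U_r$ be the union of the $r$-cells given by Lemma 3.2. Taking $\varepsilon=t/(2L_1)$, we see that every ball of radius $t\le r$ contains such a cell of radius $t/(6L_1)$. So the complement of $U_r$ is porous.

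Let $P\in\bigcap_{m\ge1}U_{1/m}$. Lemmas 1.1 and 3.1 give (1) and (3). By (c) and Lemma 3.1, every point of $S(P)$ is within distance $2/m$ of $E^s(P)$ when $k=0$. When $k=\infty$, the same holds for every point of $V$. This proves (2). □

**Remark 3.1:** For compact $X$, the space $M_G$ and $\operatorname{int}C\ne\emptyset$, part (3) gives Theorem 3.2 of [9], with a $\sigma$-porous exceptional set. When $\operatorname{int}C\neq\emptyset$, separability is used only for the set $A$, so it may be assumed of $Y$ instead of $X$. We do not know whether it can be dropped for both.

**Example 3.1:** The typical solution set need not be compact. Let $X=\mathbb N$ with the discrete metric, let $Y=\ell^\infty$ with its usual order, and let $-f(j)$ be the $j$-th unit vector. Then $E(f')=\mathbb N$ whenever $\rho(f,f')<\frac12$.

## 4 A Dichotomy for Arbitrary Cones

In this section, $X$ is a noncompact closed convex subset of a separable Banach space, and $n\in\{1,2,\dots,\infty\}$ is the dimension of its affine hull. We work in $M_1$.

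In the next two lemmas we suppose that $1\le k<\infty$. We put $Y_0=\operatorname{span}C$ and identify $Y$ with $\mathbb R^k\times Y_0$, using the equivalent norm $\max\{|b|_\infty,\|y\|\}$. We write $f=(g,\varphi)$. Then

$$\Delta(b,y)=\max\{|b|_\infty,\Delta(y)\}.$$

Section 2 applies to $C$ as a cone in $Y_0$. The set $\Omega$ formed for $Y_0$ is norm compact exactly when the one formed for $Y$ is.

**Lemma 4.1:** *Let $f\in M_1$ and $r,\varepsilon>0$. Partition $\mathbb R^k$ by a grid of half-open cubes $Q$ of side $8\varepsilon$, and let $Q^+$ be the concentric closed cube of side $12\varepsilon$. There is $f^*\in M_1$ with $\rho(f,f^*)\le L_2\varepsilon$, where $L_2$ is independent of $f,r,\varepsilon$. Together with it there are closed balls $B_i\subset X$ of radius at most $r/2$, compact sets $\Gamma_i\subset B_i$, grid cubes $Q_i$ and points $w_i\in Y_0$ such that*

(1) *$\Delta(w_i-w_j)\ge\varepsilon$ if $i\ne j$ and $Q_i=Q_j$;*

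(2) *$f^*(B_i)\subset Q_i^+\times(w_i+C)$;*

(3) *if $x\notin\bigcup_iB_i$, then $f^*(x)\in Q_j\times(w_j+4\varepsilon e+C)$ for some $j$;*

(4) *$f^*$ maps $\Gamma_i$ onto $Q_i^+\times\{w_i\}$, homeomorphically if $n\ge k$.*

*If $\Omega$ is norm compact, the family is finite.*

**Proof:** For each of the finitely many cubes $Q$ meeting $g(X)$, apply Theorem 2.1 in $Y_0$ to $\varphi(g^{-1}(Q))$. Collect the resulting families, writing $y_i=\varphi(x_i)$ with $g(x_i)\in Q_i$, and put $w_i=z_i-(L+5)\varepsilon e$.

The $x_i$ are distinct. They have no accumulation point, because the $y_i$ belonging to one cube are $\varepsilon$-separated. Choose a locally finite family of disjoint closed balls $B_i$ about them, of radius at most $r/2$, on which $\|f-f(x_i)\|\le\varepsilon$.

If $n\ge k$, let $\Gamma_i$ be a $k$-simplex in the interior of $B_i$ relative to $X$, and let $h_i:\Gamma_i\to Q_i^+$ be a homeomorphism. If $n<k$, let $\Gamma_i$ be a segment there, and let $h_i$ be a Peano map onto $Q_i^+$. By Tietze's theorem, extend $h_i$ to a continuous map $X\to Q_i^+$. Choose continuous $\theta_i:X\to[0,1]$ equal to $1$ on $\Gamma_i$ and to $0$ off $B_i$, and put

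$$f^*=f+\sum_i\theta_i\,\big((h_i,w_i)-f\big).$$

Assertions (1) and (4), and the bound on $\rho(f,f^*)$, hold by construction. Assertions (2) and (3) follow from (3.2) and convexity. □

**Lemma 4.2:** *Let $n<k$, and let $\Sigma$ be the union of the boundaries of the cubes in a grid of side $\varepsilon$. Every bounded continuous $g:X\to\mathbb R^k$ is within distance $\varepsilon$ of a continuous $g_0:X\to\Sigma$.*

**Proof:** For each closed grid cube $Q$, Lemma 1.3 extends the restriction of $g$ to $g^{-1}(\partial Q)$ to a map $g^{-1}(Q)\to\partial Q$. Only finitely many of these maps have nonempty domain, and they agree where their domains overlap. □

**Theorem 4.1:** *Let $X$ be as above, and let $C\ne\{0\}$ be any closed pointed convex cone in a Banach space.*

(1) *If $n<k$ and $\Omega$ is norm compact, then no problem in $M_1$ is stable. Moreover, $E$ is nowhere continuous on $M_1$ in the Hausdorff distance.*

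(2) *In all other cases, the stable problems form a residual subset of $M_1$.*

**Proof:** (1) By Lemma 2.1, $k<\infty$. Suppose that $f$ is stable, or that $E$ is continuous at $f$.

Take $f^*$ from Lemma 4.1. By its assertions (3) and (4), $E_\varepsilon(f^*)$, and hence $E(f^*)$, lies in finitely many balls of radius $r/2$. Since $r$ and $\varepsilon$ are arbitrary, $E(f)$ is totally bounded.

Now fix $x_0\in X$, and take $g_0$ from Lemma 4.2. Let $b$ be the center of a closed grid cube containing $g_0(x_0)$. Choose a closed ball $B$ about $x_0$, of radius at most $\varepsilon$, on which $|g_0-b|_\infty\le\varepsilon$. Choose a continuous $\theta:X\to[0,1]$ with $\theta(x_0)=1$ that vanishes off $B$, and put

$$f'=(g_0+\theta(b-g_0),\varphi).$$

Then $\rho(f,f')\le2\varepsilon$. If $f'(x)\le f'(x_0)$, the first component of $f'(x)$ is $b\notin\Sigma$, so $x\in B$. Since $B$ is compact, it contains a point of $E(f')$. Letting $\varepsilon\to0$, we find that $x_0$ lies in the closure of $E(f)$. Thus $X$ is totally bounded and complete, contrary to its noncompactness.

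(2) By Theorem 3.1, we may suppose that $1\le k<\infty$. By Lemma 3.1, it suffices to show that the union of the $r$-cells is dense for each $r>0$. Fix $f$, and let $\varepsilon$ be small compared with $r$.

*Case $n\ge k$.* Take $f^*$ from Lemma 4.1 and $\delta=\varepsilon/3$. Let $c_i$ be the center of $Q_i$, and let $x_i^*\in\Gamma_i$ satisfy $f^*(x_i^*)=(c_i,w_i)$. We show that the ball of radius $\delta$ about $f^*$ is an $r$-cell with the pairs $(x_i^*,(c_i,w_i))$. Condition (a) is clear, and (d) holds if $7\varepsilon\le r$.

If $Q_j\ne Q_i$, then $c_i$ is at distance at least $2\varepsilon$ from $Q_j^+$. Together with (1.1) and assertions (1)–(3) of Lemma 4.1, this gives $\Delta((c_i,w_i)-f^*(x))\ge\varepsilon$ for $x\notin B_i$. So (b) holds.

For (c), let $f'=(g',\varphi')$ lie in the ball, let $x\notin\bigcup_iB_i$, and take $j$ as in Lemma 4.1(3). Let $h:Q_j^+\to\Gamma_j$ be the inverse of the first component of $f^*|_{\Gamma_j}$. The continuous map

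$$b\mapsto g'(x)+b-g'(h(b))$$

sends $Q_j^+$ into the $2\delta$-neighborhood of $Q_j$, hence into itself. By Brouwer's theorem, some $x'\in\Gamma_j$ has $g'(x')=g'(x)$. Since $\|\varphi'(x')-w_j\|<\delta$, we get $f'(x')\le f'(x)-\delta e$, as in Step 2 of Lemma 3.2. This proves (c).

*Case $n<k$, with $\Omega$ not norm compact.* Here $k\ge2$. Put $f_0=(g_0,\varphi)$, with $g_0$ from Lemma 4.2. Choose a maximal family $(x_i)$ with

$$d(x_i,x_j)/r+\|f_0(x_i)-f_0(x_j)\|/\varepsilon\ge1\qquad(i\neq j).$$

It is at most countable and has no accumulation point. Apply Lemma 2.2 in $Y_0$ to the points $\varphi(x_i)$, obtaining $z_i$.

Assign to each $i$ a closed grid cube containing $g_0(x_i)$. Divide the indices into finitely many classes according to this cube and the integer $\lfloor\lambda(\varphi(x_i))/\varepsilon\rfloor$. Within a class, $\Delta(z_i-z_j)\ge\varepsilon$ for $i\ne j$.

Give the classes distinct points in the interiors of their cubes, and write $b_i$ for the point of the class of $i$. Choose $\sigma\in(0,\varepsilon)$ so that the closed $3\sigma$-balls about these finitely many points are disjoint and miss $\Sigma$. Since $k\ge2$, there is a path $p_i:[0,1]\to\mathbb R^k$ in the assigned cube from $g_0(x_i)$ to $b_i$ that avoids the $\sigma$-balls of the other classes.

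Choose a locally finite family of disjoint closed balls $B_i$ about the $x_i$, of radii $r_i\le r$, on which $\|f_0-f_0(x_i)\|\le\sigma$. Put $f^*=f_0$ off these balls. On $B_i$, with $t=d(x,x_i)/r_i$, put

$$f^*(x)=\begin{cases}(p_i(1-2t),\,z_i),&0\le t\le\frac12,\\ (2t-1)f_0(x)+(2-2t)(g_0(x_i),z_i),&\frac12\le t\le1.\end{cases}$$

Then $f^*$ is continuous, $f^*(x_i)=(b_i,z_i)$, and $\rho(f,f^*)$ is at most a constant times $\varepsilon$.

If the first component of $f^*(x)$ is at distance less than $\sigma$ from $b_i$, then $x\in B_j$ for some $j$ in the class of $i$, and the second component is $z_j$. Hence $\Delta((b_i,z_i)-f^*(x))\ge\sigma$ for $x\notin B_i$. So (a) and (b) hold for the pairs $(x_i,(b_i,z_i))$ with $\delta=\sigma/3$. The maximality of $(x_i)$ gives (c), and also (d) for small $\varepsilon$. Thus $f^*$ is the center of an $r$-cell. □

**Example 4.1:** If $Y=\mathbb R^m$, then $\Omega$ is compact and $k=m-\dim C$. So most problems are stable if $\dim X+\dim C\ge m$, and none is stable otherwise. For instance, let $C$ be a ray in $\mathbb R^3$. Then most bounded continuous objectives on $\mathbb R^2$ are stable, while no bounded continuous objective on $\mathbb R$ is.
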